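# A Short Proof of the $O(dm)$ Iteration Bound for Semismooth Newton Projection onto the $\ell_{1,\infty}$-norm Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection onto the $\ell_{1,\infty}$-norm ball is a basic step in fitting jointly sparse models. The main theorem of Chu et al. (2020) states that their semismooth Newton algorithm projects a $d\times m$ matrix in $O(dm)$ iterations. We give an elementary proof of this theorem from two lemmas, with the explicit bound $6dm$. The first lemma shows that the multiplier never decreases. The second shows that the active set of each row therefore changes only $O(m)$ times. A $2\times3$ example shows that an iteration need not cross a breakpoint as the original argument requires, so the new proof also closes a gap.

## 1. Introduction

Jointly sparse models keep or discard whole groups of variables. They are often fitted by minimizing a loss over an $\ell_{1,\infty}$-norm ball with projected gradient steps. Each step calls for one projection, so the cost of that projection matters.

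Quattoni et al. (2009) reduced the projection to a piecewise linear equation $s(\theta)=0$ and solved it by sorting the breakpoints of $s$. Chau et al. (2019) and Béjar et al. (2019) used Newton-type steps with exact evaluations of $s$. Exact steps can be counted by the breakpoints they cross, as for the simplex and the quadratic knapsack problem (Michelot, 1986; Cominetti et al., 2014). However, each evaluation needs an $\ell_1$-ball projection in every row. Chu et al. (2020) replaced each inner projection by a single update, and their Theorem 2 states that $O(dm)$ iterations still suffice. Recently, Condat (2026) obtained linear total time with a different algorithm, and quoted the bound of Chu et al. for theirs.

The only earlier argument for this bound that we know is the original one. It passes through four propositions, a lemma and a corollary, and concludes that each iteration either reaches the root or crosses a breakpoint. This conclusion holds for exact Newton steps, but it can fail for the cheaper steps that the algorithm takes.

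Our contribution is a direct and complete proof of the theorem. It does not use the convexity, derivative or breakpoints of $s$. Lemma 1 obtains in one induction the invariants found by Chu et al. (their Proposition 4, Lemma 2 and Corollary 1), and also handles deleted rows. Lemma 2, which we believe is new, replaces the breakpoint count by a telescoping sum within one row. Its bookkeeping is the usual amortized accounting for a stack (Tarjan, 1985).

Sections 2 and 3 describe the problem and the algorithm. Section 4 contains the whole convergence proof. Section 5 gives the example and discusses other readings of the algorithm, and Section 6 concludes.

## 2. Notation and Problem Formulation

Let $x_+=\max(x,0)$ and $\|\boldsymbol W\|_{1,\infty}=\sum_i\max_j|W_{i,j}|$. Given $\boldsymbol A\in\mathbb R^{d\times m}$ and $C>0$, the problem is

$$\min_{\boldsymbol W}\ \tfrac12\|\boldsymbol W-\boldsymbol A\|_F^2\quad\text{s.t.}\quad\|\boldsymbol W\|_{1,\infty}\le C.\tag{1}$$

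As usual, we remove signs and exclude the trivial case, so that $A_{i,j}\ge0$ and $\|\boldsymbol A\|_{1,\infty}>C$. We label the entries of each row so that $A_{i,1}\ge\dots\ge A_{i,m}$. This is only notation, and the algorithm does not sort. Put

$$f_i(x)=\sum_{j=1}^m(A_{i,j}-x)_+,\qquad h_{i,k}(x)=\sum_{j=1}^k(A_{i,j}-x).$$

Comparing term by term gives

$$h_{i,k}(x)\le f_i(x),\quad\text{with equality if }k=|\{j: A_{i,j}\ge x\}|.\tag{2}$$

For $\theta\ge0$, define

$$\tilde\mu_i(\theta)=\min\{x\ge0: f_i(x)\le\theta\},\qquad s(\theta)=\sum_{i=1}^d\tilde\mu_i(\theta)-C.\tag{3}$$

If $s(\theta)=0$, then $W_{i,j}=\min(A_{i,j},\tilde\mu_i(\theta))$ solves (1) (Quattoni et al., 2009). We recall the verification, as in Condat (2026). The matrix $\boldsymbol W$ is feasible. Row $i$ of $\boldsymbol A-\boldsymbol W$ is nonnegative and is supported where $W_{i,j}=\tilde\mu_i(\theta)$. Its sum is at most $\theta$, with equality if $\tilde\mu_i(\theta)>0$. Hence every feasible $\boldsymbol V$ satisfies

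$$\langle\boldsymbol A-\boldsymbol W,\boldsymbol V\rangle\le\theta C=\langle\boldsymbol A-\boldsymbol W,\boldsymbol W\rangle,$$

which characterizes the projection. The equality also shows that the root is unique.

## 3. The Semismooth Newton Iteration

We restate Algorithm 2 of Chu et al. (2020). At time $t$ it holds thresholds $\mu_i^{(t)}$ and a multiplier $\theta^{(t)}$. These determine the *retained rows* and the *counts*

$$\mathcal G_t=\{i:\theta^{(t)}\le f_i(0)\},\qquad k_i^{(t)}=|\{j:A_{i,j}\ge\mu_i^{(t)}\}|.$$

For $i\in\mathcal G_t$, writing $k=k_i^{(t)}$, let

$$g_i^{(t)}(\theta)=\frac{\sum_{j\le k}A_{i,j}-\theta}{k}=\mu_i^{(t)}+\frac{f_i(\mu_i^{(t)})-\theta}{k}.\tag{4}$$

The algorithm takes a Newton step on the affine function

$$s_t(\theta)=\sum_{i\in\mathcal G_t}g_i^{(t)}(\theta)-C.$$

Chu et al. write $s$ for both $s_t$ and the function in (3). We keep the two apart.

> **Algorithm (Chu et al., 2020).** Choose $\theta^{(0)}\ge0$ and $\mu_i^{(0)}\le A_{i,1}$ such that
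> $$f_i(\mu_i^{(0)})\ge\theta^{(0)}\ \text{ for all } i,\qquad s_0(\theta^{(0)})\ge0.\tag{5}$$
> For $t=0,1,\dots$:
> 1. Let $\theta^{(t+1)}$ be the root of $s_t$.
> 2. Set $\mu_i^{(t+1)}=g_i^{(t)}(\theta^{(t+1)})$ for $i\in\mathcal G_t$, and leave the other thresholds unchanged.
> 3. If $s_{t+1}(\theta^{(t+1)})\le\epsilon$, return $W_{i,j}=\min\big(A_{i,j},(\mu_i^{(t+1)})_+\big)$.

The standard start $\mu_i^{(0)}=A_{i,1}$, $\theta^{(0)}=0$ satisfies (5). Each iteration costs $O(dm)$ operations and solves the linear system

$$h_{i,k_i^{(t)}}(\mu_i^{(t+1)})=\theta^{(t+1)}\quad(i\in\mathcal G_t),\qquad\sum_{i\in\mathcal G_t}\mu_i^{(t+1)}=C.\tag{6}$$

This is the semismooth Newton system for the equations $f_i(\mu_i)=\theta$ and $\sum_i\mu_i=C$ on the retained rows.

## 4. Convergence in Finitely Many Steps

We study the sequence generated by steps 1 and 2 without the stopping test.

### 4.1. Monotonicity of the Multiplier

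**Lemma 1** *The iteration is well defined and $\theta^{(t)}$ is nondecreasing, so that $\mathcal G_{t+1}\subseteq\mathcal G_t$. Moreover, for every $t$:*

*(a) $k_i^{(t)}\ge1$ and $f_i(\mu_i^{(t)})\ge\theta^{(t)}$ for $i\in\mathcal G_t$;*

*(b) $\mu_i^{(t)}<0$ for $i\notin\mathcal G_t$;*

*(c) $s_t(\theta^{(t)})\ge0$.*

**Proof:** The inequalities $f_i(\mu)\ge\theta>f_i(0)$ force $\mu<0$. Thus (a)–(c) hold at $t=0$ by the initialization.

Suppose they hold at $t$. By (c) and $C>0$, the set $\mathcal G_t$ is nonempty. So $s_t$ is strictly decreasing, and its root satisfies $\theta^{(t+1)}\ge\theta^{(t)}\ge0$. For $i\in\mathcal G_t$, (2) and (6) give

$$f_i(\mu_i^{(t+1)})\ge h_{i,k_i^{(t)}}(\mu_i^{(t+1)})=\theta^{(t+1)}\ge0.$$

The middle sum must have a nonnegative term, so $k_i^{(t+1)}\ge1$. This proves (a), and also (b) for newly deleted rows. Rows deleted earlier are unchanged. Finally, (4), (a), (b) and (6) give

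$$s_{t+1}(\theta^{(t+1)})\ge\sum_{i\in\mathcal G_{t+1}}\mu_i^{(t+1)}-C\ge\sum_{i\in\mathcal G_t}\mu_i^{(t+1)}-C=0.\qquad\blacksquare$$

### 4.2. Changes in a Single Row

A count can move in both directions. Call an increase a *rise* and a decrease a *fall*. We show that rises are few, and that only a long fall can be undone by one rise and then retraced further.

**Lemma 2** *While a row is retained, its count changes at most $6(m-1)$ times.*

**Proof:** Drop the row index and call the entries $a_1\ge\dots\ge a_m$. Suppose that $t<u$, $k^{(t+1)}\ge j$ and $k^{(u)}<j'\le m$. Then $\mu^{(t+1)}\le a_j$ and $\mu^{(u)}>a_{j'}$. Hence (6), Lemma 1 and (2) give

$$h_{k^{(t)}}(a_j)\le\theta^{(t+1)}\le\theta^{(u)}\le h_{k^{(u)}}(\mu^{(u)})<h_{k^{(u)}}(a_{j'}).\tag{7}$$

We draw two consequences.

*(i) After a rise from $k$, the count stays above $k$.*

By (7), a later count $l\le k$ would give $h_k(a_{k+1})<h_l(a_{k+1})$. This is impossible, because the extra terms on the left are nonnegative.

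*(ii) Let $k<l<q<p$. If the count falls from $p$ to $q$, later rises from $k$ to at least $p$, and later equals $l$, then $p-q>kl/(l-k)$.*

Applying (7) to the rise and to the fall gives

$$h_k(a_p)<h_l(a_q),\qquad h_p(a_q)<h_k(a_{k+1}).$$

These inequalities involve only differences of entries, so we may shift the entries to make $a_q=0$. With $b=-a_p\ge0$ and $X=a_{k+1}+\dots+a_l$, they yield

$$kb<X,\qquad X+ka_{k+1}<-(a_{l+1}+\dots+a_p)\le(p-q)b.$$

Since $a_{k+1}\ge X/(l-k)$, we obtain $lX/(l-k)<(p-q)X/k$. As $X>0$, this proves (ii).

Now charge each fall from $p$ to $q$ to the first later rise that takes the count above $q$, if there is one. Until that rise, the count stays at most $q$. Hence the falls charged to any one rise have disjoint intervals $(q,p]\subseteq(1,m]$. The same holds for the uncharged falls, so there are at most $m-1$ of those.

Consider a rise from $k$ to $r$. Let $l$ be the count from which the next rise starts, or $l=m$ if there is none. By (i), $l>k$. The falls charged to this rise have $k\le q<r$. By disjointness:

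- At most $l-k+1$ of them have $q\le l$.
- At most one has $p>r$, since its interval contains $r$.
- The others have $l<q<p\le r$. For these $l<m$, so $l$ is a later count and (ii) applies. There are therefore at most $m(l-k)/(kl)$ of them.

The rise and its charged falls thus account for at most

$$(l-k)+3+\frac{m(l-k)}{kl}\ \le\ 4(l-k)+m\Big(\frac1k-\frac1l\Big)$$

changes. Summed over successive rises, the right side telescopes to at most $4(m-1)+m(1-1/m)=5(m-1)$. Adding the uncharged falls proves the lemma. ∎

### 4.3. The Convergence Theorem

**Theorem 1** *There is $T\le6dm$ such that the iterates are constant from time $T$ on, and*

$$s(\theta^{(T)})=s_T(\theta^{(T)})=0,\qquad(\mu_i^{(T)})_+=\tilde\mu_i(\theta^{(T)})\ \text{ for all } i.$$

*Thus the iteration reaches the root of $s$, and the exact projection, within $6dm$ steps. The stopping test is met by then for every $\epsilon\ge0$.*

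**Proof:** By Lemmas 1 and 2, each row is deleted at most once and changes its count at most $6(m-1)$ times while retained. So for some $T\le d(6m-5)+1$, the step from $T-1$ to $T$ changes neither the retained rows nor their counts. The system (6) then repeats, so the iterates stay constant. Also $s_T(\theta^{(T)})=s_{T-1}(\theta^{(T)})=0$.

For $i\in\mathcal G_T$, (2) and (6) give $f_i(\mu_i^{(T)})=\theta^{(T)}\le f_i(0)$. The function $f_i$ is strictly decreasing on $(-\infty,A_{i,1}]$, which contains both $0$ and $\mu_i^{(T)}$. Hence $\mu_i^{(T)}=\tilde\mu_i(\theta^{(T)})\ge0$. For $i\notin\mathcal G_T$, we have $\tilde\mu_i(\theta^{(T)})=0=(\mu_i^{(T)})_+$ by (3) and Lemma 1(b). The last equation in (6) now reads $s(\theta^{(T)})=0$. ∎

## 5. Examples and Discussion

Nothing in this section is needed for Theorem 1.

### 5.1. An Iteration That Crosses No Breakpoint

Take

$$\boldsymbol A=\begin{pmatrix}40&38&10\\50&9&9\end{pmatrix},\qquad C=26.$$

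The positive breakpoints of $s$ are $2,41,58,68,88$, and its root is $42.8$. Table 1 lists the exact iterates from the standard start. Both rows are retained throughout.

*Table 1. Iterates on the $2\times3$ example.*

| $t$ | $\theta^{(t)}$ | $\boldsymbol\mu^{(t)}$ | counts |
|---|---|---|---|
| 0 | 0 | (40, 50) | (1, 1) |
| 1 | 32 | (8, 18) | (3, 1) |
| 2 | 40 | (16, 10) | (2, 1) |
| 3 | 42 | (18, 8) | (2, 3) |
| 4 | 42.8 | (17.6, 8.4) | (2, 3) |

Here $\theta^{(1)}\in(2,41]$ and $s(41)=3/2>0$. Proposition 3 of Chu et al. would therefore give $\theta^{(2)}>41$, whereas $\theta^{(2)}=40$. The second iteration neither crosses a breakpoint nor reaches the root. It is spent on a fall in the first row, whose count had overshot. Lemma 2 is what bounds the number of such iterations.

### 5.2. Other Readings of the Algorithm

Since the source uses one symbol for $s$ and $s_t$, we check that the bound does not depend on how that symbol is read.

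*Exact $s$ in the initialization.* Suppose that (5) is imposed with $s$ in place of $s_0$, and that $\mu_i^{(0)}\in[0,A_{i,1}]$, the range used by Chu et al. Then $\mathcal G_0$ contains every row. The induction step of Lemma 1 still gives (a)–(c) at $t=1$, except possibly the positivity of the counts, which is the only place where $\theta\ge0$ was used. So whenever the iteration is defined, our proof applies from $t=1$ and gives $T\le d(6m-5)+2\le6dm$.

Under this reading the iteration can be undefined. For rows $(1,1)$ and $(4,0)$, with $C=4$, $\boldsymbol\mu^{(0)}=\boldsymbol 0$ and $\theta^{(0)}=0$, one gets $\mu_1^{(1)}=3/2$ and a zero count.

*Exact $s$ in every iteration.* Suppose that each retained threshold is reset to $\tilde\mu_i(\theta^{(t)})$ before each step, so that $s_t(\theta^{(t)})=s(\theta^{(t)})$. By (2), $s_t\le s$ on $[0,\infty)$. Inductively, $s(\theta^{(t)})\ge0$ and $\theta^{(t)}$ is nondecreasing, so the counts never fall. There are then at most $dm$ count changes and deletions, and a step with neither reaches the root. This is the classical argument for exact steps (cf. Béjar et al., 2019), and it does not need Lemma 2.

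## 6. Conclusion

The semismooth Newton algorithm of Chu et al. (2020) finds the projection onto the $\ell_{1,\infty}$-norm ball within $6dm$ iterations. The proof uses the coupling between rows to show that the multiplier is monotone. The iteration bound then follows one row at a time from inequality (7).

## References

Béjar, B., Dokmanić, I., and Vidal, R. The fastest $\ell_{1,\infty}$ prox in the west. arXiv:1910.03749, 2019.

Chau, G., Wohlberg, B., and Rodriguez, P. Efficient projection onto the $\ell_{\infty,1}$ mixed-norm ball using a Newton root search method. *SIAM Journal on Imaging Sciences*, 12(1):604–623, 2019.

Chu, D., Zhang, C., Sun, S., and Tao, Q. Semismooth Newton algorithm for efficient projections onto $\ell_{1,\infty}$-norm ball. In *Proceedings of the 37th International Conference on Machine Learning*, PMLR 119, 2020.

Cominetti, R., Mascarenhas, W. F., and Silva, P. J. S. A Newton's method for the continuous quadratic knapsack problem. *Mathematical Programming Computation*, 6(2):151–169, 2014.

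Condat, L. Linear-time projection onto the $\ell_{1,\infty}$ norm ball. arXiv:2612.41356, 2026.

Michelot, C. A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbb R^n$. *Journal of Optimization Theory and Applications*, 50(1):195–200, 1986.

Quattoni, A., Carreras, X., Collins, M., and Darrell, T. An efficient projection for $\ell_{1,\infty}$ regularization. In *Proceedings of the 26th International Conference on Machine Learning*, pp. 857–864, 2009.

Tarjan, R. E. Amortized computational complexity. *SIAM Journal on Algebraic and Discrete Methods*, 6(2):306–318, 1985.
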